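# Gates and Neighbour Counts: Piecewise-Linear State Space Models and Recurrent Networks are Incomparable over Temporal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alsmann, Noori and Lange showed that graph state space models (GSSMs) express a product of past-time LTL with a counting modal logic, and that recursive temporal graph neural networks (recTGNNs) express a stronger fixpoint logic. We ask whether this inclusion of logics extends to the architectures, in exact real arithmetic. With piecewise-linear activations, thresholds included, recTGNNs simulate every GSSM whose gates take finitely many values, both over words and over temporal graphs of any fixed degree. Without a degree bound, this fails for every pair of distinct scalar gates. A one-dimensional GSSM can accumulate neighbour counts under these gates, but the least state dimension of an equivalent piecewise-linear recTGNN on inputs of length $n\ge3$ is exactly $n$. The lower bound allows arbitrary depth, inner width and real weights. It also covers sigmoid, tanh and GELU activations if the output has a margin. When gates may take infinitely many values, piecewise-linear simulation already fails on two nodes.

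**Keywords**

state space models, temporal graph neural networks, gating, expressive power, o-minimality

## 1. Introduction

State space models (SSMs) such as Mamba [2] update their state linearly, using a gate that depends on the current input. Are they just a restricted kind of recurrent neural network (RNN)? Results over words suggest so. Diagonal SSMs recognise the star-free languages [4, 5] and, at logarithmic precision, lie in $\mathrm{TC}^0$ [3], whereas RNNs recognise all regular languages. Merrill et al. [6] give further complexity-theoretic evidence in favour of non-linear recurrences. The known advantage of input-dependent gates studied in [7] is an advantage over *linear* time-invariant recurrences.

For temporal graphs, Sälzer et al. [8] related recTGNNs to product logics. Alsmann, Noori and Lange [1] then proved that diagonal GSSMs [9] express $\mathrm{pLTL}_f\times\mathrm K^\#$ and that recTGNNs express the guarded fixpoint logic $\mu\mathrm{TL}_f\times\mathrm K^\#$. They read this as evidence that the two architectures compare over graphs as they do over words, and they ask for matching upper bounds.

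We show that their theorems cannot be improved to an inclusion of architectures. For piecewise-linear networks with finitely many gate values, the inclusion holds over words and under any degree bound (Theorem 1). It fails on arbitrary temporal graphs, for example on this property:

> Since its last reset, the node has had more contacts with $a$-nodes than with $b$-nodes.

A GSSM decides it by storing one integer. On inputs of length $n\ge3$, a piecewise-linear recTGNN needs $n$ real numbers, and $n$ suffice. The same holds if keeping and resetting are replaced by any two distinct scalar gates. The lower bound extends to the usual smooth activations when the output has a margin (Theorem 2). With infinitely many gate values, piecewise-linear simulation fails even on two nodes (Theorem 3).

The closest lower bounds we know concern static graph neural networks. Rosenbluth et al. [10] and Grohe and Rosenbluth [11] use unbounded degrees to separate aggregation and message functions. From that work we take the idea of describing a network piecewise by polynomials in the degrees. We also use a counting bound from o-minimal geometry [12]. Our additional observation is that nodes with identical neighbourhoods stay within bounded distance of each other. The state of one node must therefore answer the questions belonging to many different gate histories. Theorem 3 adapts a known incidence argument [13], related to the oracle lower bounds of [14].

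## 2. Models

**Temporal graphs.** We follow [1]. A *temporal graph* of length $n$ is a sequence of finite, simple, undirected graphs $G_t=(V,E_t,c_t)$, $1\le t\le n$, where $c_t(v)$ is a vector of colour bits. Its *degree* is the largest degree in any $G_t$. It is *pointed* if one node is distinguished. A *word* is a temporal graph with one node.

**Networks.** A feed-forward network (FNN) composes real affine maps and coordinatewise activations, where the identity is allowed as an activation. A message-passing network (MPNN) is a finite sequence of layers. Each layer applies an FNN to the embedding of a node and to its *message*, the sum of the embeddings of its neighbours. Arithmetic is exact, and $\|\cdot\|$ is the maximum norm.

A *recTGNN* consists of an MPNN $M$ and an FNN $\mathrm{out}$. It computes
$$z_v(0)=0,\qquad z_v(t)=M\big(V,E_t,[u\mapsto(c_t(u),z_u(t-1))],v\big)\in\mathbb R^d$$
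and outputs $\mathrm{out}(z_v(n))$. We call $d$ its *state dimension*. This does not limit the depth or the inner widths of $M$. Over words, a recTGNN is an RNN whose transition function is an FNN.

A *GSSM layer* $(A,B,M,\phi)$ with inputs $x_v(t)$ computes
$$h_v(0)=0,\qquad h_v(t)=A(x_v(t))\,h_v(t-1)+B\cdot M\big(V,E_t,[u\mapsto x_u(t)],v\big)$$
and passes on $\phi(h_v(t),x_v(t))$. Here $B$ is a matrix, $M$ is an MPNN, and $\phi$ and the matrix-valued *gate* $A$ are FNNs. The gate depends on the input, as in the proof of [1, Theorem 1]. A GSSM stacks such layers between an input FNN and an output FNN. Its state dimension is the sum of those of its layers.

A GSSM is *diagonal* if its gate values are diagonal matrices, and *time-invariant* if each gate is constant. It is *finitely gated* if only finitely many gate values occur over all inputs.

Either model *accepts* a pointed temporal graph if its output at the distinguished node at time $n$ is positive. It has *margin* $\gamma>0$ on a set of inputs if all its outputs there have absolute value at least $\gamma$. A network with outputs in $\{0,1\}$, as in [8], has a margin once $1/2$ is subtracted.

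**Activations.** We consider two classes of networks.

- A network is *piecewise linear* if each activation is affine on every part of a finite partition of $\mathbb R$ into intervals and points. Examples are $\mathrm{relu}$, truncated ReLU, and the threshold $H$, where $H(x)=1$ for $x>0$ and $H(x)=0$ otherwise.
- A network is *tame* if its activations are Lipschitz and are all definable in one o-minimal expansion of the real field. Definitions may use real parameters. By [15], this covers any combination of ReLU, sigmoid, tanh, softplus, SiLU and GELU.

Every piecewise-linear activation is a linear combination of functions
$$1,\quad x,\quad \mathrm{relu}(x-\theta),\quad H(x-\theta),\quad H(\theta-x).\tag{1}$$
Hence every FNN $f$ of either class has a constant $\Lambda$ with
$$\|f(x)-f(x')\|\le\Lambda(\|x-x'\|+1)\quad\text{for all }x,x'.\tag{2}$$

## 3. Logics

The logic $\mathrm{pLTL}_f\times\mathrm K^\#$ counts neighbours at a single time. Its translation in [1] uses gates for the since operator and sums for counting. Combining the two in one layer gives more. Define $\mathrm{pLTL}_f\times\mathrm K^\Sigma$ by
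$$\varphi::=c\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathtt Y\varphi\mid\tau>j,\qquad
\tau::=\mathbf 1_\varphi\mid\#\varphi\mid j\tau\mid\tau+\tau\mid\Sigma_\varphi\tau,$$
where $c$ is a colour and $j\in\mathbb Z$. The formula $\mathtt Y\varphi$ says that $\varphi$ held at the same node one step earlier. The term $\mathbf 1_\varphi$ is the truth value of $\varphi$, and $\#\varphi$ counts the current neighbours satisfying $\varphi$.

The new term $\Sigma_\varphi\tau$ sums $\tau$ at the current node from the most recent time at which $\varphi$ held up to the present, both included. If $\varphi$ never held, the sum starts at time 1. It generalises the backward counting operator of [5]. We have $\varphi\,\mathtt S\,\psi\equiv\Sigma_{\neg\varphi}\mathbf 1_\psi>0$, so the logic contains $\mathrm{pLTL}_f\times\mathrm K^\#$.

**Proposition 1** (GSSM $\ge\mathrm{pLTL}_f\times\mathrm K^\Sigma$)**.** *Every formula is decided, with a margin, by a diagonal, finitely gated ReLU GSSM.*

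*Proof.* Use one layer per subformula or subterm, and let $\phi$ pass on all earlier values. Terms are integers, so comparisons and Boolean operations are computable with ReLU. The term $\#\varphi$ is a message. The term $\Sigma_\varphi\tau$ is the state of $h(t)=(1-\mathbf 1_\varphi)h(t-1)+\tau$.

For $\mathtt Y\varphi$, use $h(t)=h(t-1)/4+\mathbf 1_\varphi$. Then $h(t)-\mathbf 1_\varphi$ is at least $1/4$ if $\mathtt Y\varphi$ holds and at most $1/12$ otherwise, and a ReLU network turns this into a bit. Output the final truth value minus $1/2$. □

The property from the introduction is $\Sigma_r(\#a-\#b)>0$, where the colour $r$ marks a reset.

## 4. Expressiveness over Words and Bounded Degree

A recTGNN has no multiplication, but it can multiply a *bounded* number by a bit, a standard device in RNN constructions [17]. Under a degree bound, all nodes can keep their states bounded by shrinking them at a common rate.

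**Theorem 1** (Simulation)**.** *Let $S$ be a piecewise-linear, finitely gated GSSM of state dimension $D$, and let $\Delta\ge0$. Some piecewise-linear recTGNN of state dimension $D+2$ agrees with $S$ on all pointed temporal graphs of degree at most $\Delta$, and in particular on all words. If $S$ is time-invariant, no degree bound is needed.*

*Proof.* If $S$ is time-invariant, one time step of all its layers is already an MPNN applied to the colours and the previous states. An extra coordinate stores the output.

In general, let $\mu_t$ be the maximum of 1 and the norms of all states at time $t$. The gates and the degree are bounded, so applying (2) layer by layer gives $\mu_t\le K\mu_{t-1}$ for a constant $K\ge1$. Choose $0<\varepsilon\le1/K$ such that $\varepsilon G$ has operator norm at most 1 for every gate value $G$.

The recTGNN stores $\varepsilon^th_v(t)$ for every layer, the number $1-\varepsilon^t$, and an output coordinate. All are initially zero. In step $t$ it recovers $s=\varepsilon^t$ and computes $s$ times every value computed by $S$, as follows.

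*FNNs and messages.* A colour bit $c$ is scaled by taking $\min(s,c)$. Affine maps are scaled by multiplying their constant biases by $s$. By (1), activations are handled by
$$s\,\mathrm{relu}(x-\theta)=\mathrm{relu}(sx-s\theta),\qquad s\,H(\pm(x-\theta))=\min\big(s,H(\pm(sx-s\theta))\big).$$
Messages scale correctly because all nodes have the same $s$.

*Gates.* For each gate value $G$, compute
$$\chi_G=1-H\big(\|sA(x_v(t))-sG\|_1\big),\qquad \xi_G=\varepsilon G\cdot\varepsilon^{t-1}h_v(t-1).$$
The bit $\chi_G$ says whether the current gate is $G$. Since $\|\xi_G\|\le1$, we have, coordinatewise,
$$\chi_G\,\xi_G=\mathrm{relu}(\xi_G+\chi_G-1)-\mathrm{relu}(-\xi_G+\chi_G-1).$$
Summing over $G$ gives $sA(x_v(t))h_v(t-1)$.

Finally, the output coordinate receives $s$ times the output of $S$, which has the same sign. □

## 5. Expressiveness over Temporal Graphs

Fix real numbers $\alpha\ne\beta$ and colours $a,b,r$. For a given node, let $m_t$ be the value of $\#a-\#b$ at time $t$. The node *uses gate* $g_t=\beta$ if it has colour $r$ at time $t$, and $g_t=\alpha$ otherwise. Let $L_{\alpha,\beta}$ be the property
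$$h_n>0,\qquad\text{where } h_0=0\text{ and } h_t=g_th_{t-1}+m_t.$$
It is decided at all lengths by a one-layer GSSM of state dimension 1 in which every FNN is affine. The property $L_{1,0}$ is $\Sigma_r(\#a-\#b)>0$.

### 5.1. The State Dimension of recTGNNs

Fix $n\ge3$ and put $k=n-1$. Throughout this subsection, $T$ is a recTGNN of state dimension $d$ that decides $L_{\alpha,\beta}$ on all inputs of length $n$. We assume that $T$ is piecewise linear, or that it is tame and has margin $\gamma$ on these inputs. Constants may depend on $T,n,\alpha,\beta$. The argument does not depend on which gate belongs to the colour $r$, so we assume $\alpha\ne0$.

**The inputs.** For $1\le i\le k$, a *centre of type $i$* is a node that never has colour $a$ or $b$, uses gate $\beta$ at time $i$, and uses gate $\alpha$ at all other times. All types have the same colours at time $n$. If a centre of type $i$ sees $(m_1,\dots,m_k)=x$ and $m_n=m$, then $h_n=\ell_i(x)+m$, where
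$$\ell_i(x)=\frac\beta\alpha\sum_{t<i}\alpha^{n-t}x_t+\sum_{t=i}^k\alpha^{n-t}x_t .$$
For $i<k$ we have $\ell_i-\ell_{i+1}=(1-\beta/\alpha)\alpha^{n-i}x_i$, and the coefficient of $x_k$ in $\ell_1$ is $\alpha$. Hence $\ell_1,\dots,\ell_k$ are linearly independent.

A *batch of value* $m\in\mathbb Z$ is a set of $|m|$ fresh nodes. At all times their only colour is $a$ if $m>0$, and $b$ if $m<0$.

For $x\in\mathbb Z^k$, the temporal graph $\Gamma(x)$ has length $n$. It contains one centre $v_i$ of each type and, for every $t\le k$, a batch of value $x_t$. At time $t$, every node of this batch is adjacent to every centre. There are no other edges. Write $z_i(x)$ for the state of $v_i$ at time $k$.

**Lemma 1** (Twins stay close)**.** *There is a constant $C$ with $\|z_i(x)-z_j(x)\|\le C$ for all $x,i,j$.*

*Proof.* The centres start in the same state and always have the same neighbours. They therefore receive identical messages in every MPNN layer, however large these messages are. Their colour vectors differ by at most 1. Apply (2) once per layer and time step. □

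We need two counting facts. Let $Q_N=\{-N,\dots,N\}^k$.

**Lemma 2** (Small values are rare)**.** *A non-constant real polynomial $p$ in $k$ variables satisfies $|p(x)|\le C'$ at only $o(N^k)$ points of $Q_N$, for every fixed $C'$.*

*Proof.* Let $p^*$ be the homogeneous part of highest degree. At such a point, $|p^*(x/N)|=O(1/N)$. So for each $\eta>0$ and all large $N$, the point $x/N$ lies in the compact set $\{\xi\in[-1,1]^k:|p^*(\xi)|\le\eta\}$. If this set has volume $w_\eta$, it contains at most $(w_\eta+o(1))N^k$ points of $\frac1N\mathbb Z^k$. The zero set of $p^*$ has measure zero, so $w_\eta\to0$ as $\eta\to0$. □

**Lemma 3** (Pattern bound [12])**.** *Let $Z\subseteq\mathbb R^d$ and $\Phi\subseteq\mathbb R^d\times\mathbb R^{d'}$ be definable in an o-minimal expansion of the real field, with $\dim Z\le e$. There is a constant $K$ such that, for all $s\ge1$ and $y_1,\dots,y_s\in\mathbb R^{d'}$, the points $z\in Z$ give at most $Ks^e$ different sets $\{j:\Phi(z,y_j)\}$.*

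For $Z=\mathbb R^e$ this is [12, Theorem 1.1], where the o-minimal case is credited to Karpinski and Macintyre, to Wilkie, and to Johnson and Laskowski. The stated form follows by cell decomposition [16], since $Z$ is a finite union of images of spaces $\mathbb R^{e'}$, $e'\le e$, under definable maps.

The main step shows that, for many $x$, one point with only $d-1$ degrees of freedom determines the answers of all $k$ centres.

**Lemma 4** (One point serves all types)**.** *There are a constant $c>0$, a set $Z\subseteq\mathbb R^d$ with $\dim Z<d$, and a relation $\Phi$, both definable in one o-minimal expansion of the real field, with the following property. For every large $N$ there are a set $X\subseteq Q_N$ with $|X|\ge cN^k$, a map $\zeta:X\to Z$, and parameters $y_{i,m}$ such that*
$$\Phi(\zeta(x),y_{i,m})\iff\ell_i(x)+m>0\qquad(x\in X,\ 1\le i\le k,\ m\in\mathbb Z).$$

*Proof.* Let $U$ be the set of $z\in\mathbb R^d$ such that a centre is accepted if it enters step $n$ in state $z$ and is isolated in that step. This set does not depend on the type. Put
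$$X_N=\{x\in Q_N:\ell_1(x)>0>\ell_2(x)\}.$$
The two inequalities define a non-empty open cone, so $|X_N|=\Omega(N^k)$. Correctness of $T$ on $\Gamma(x)$ gives
$$z_1(x)\in U,\qquad z_2(x)\notin U\qquad(x\in X_N).\tag{3}$$

*Case 1: $T$ is tame with margin $\gamma$.* Let $f(z,u)$ be the output of a centre that enters step $n$ in state $z$ and receives the tuple $u$ of messages, one per MPNN layer. The function $f$ is definable. It is $\Lambda$-Lipschitz in $z$ for some $\Lambda>0$ independent of $u$.

Let $Z$ be the topological boundary of $U=\{z:f(z,0)>0\}$. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$ [16, Chapter 4]. By (3), the segment from $z_1(x)$ to $z_2(x)$ contains a point $\zeta(x)\in Z$. Lemma 1 and convexity give $\|z_i(x)-\zeta(x)\|\le C$ for all $i$.

Cut $[-C,C]^{dk}$ into finitely many cubes of side less than $\gamma/\Lambda$. One cube contains the tuple $(z_i(x)-\zeta(x))_{i\le k}$ for all $x$ in a constant fraction $X$ of $X_N$. Pick a point $(\delta_1,\dots,\delta_k)$ of that cube. Then
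$$\|z_i(x)-\zeta(x)-\delta_i\|<\gamma/\Lambda\qquad(x\in X).\tag{4}$$

Given $m$, take the disjoint union of the graphs $\Gamma(x)$ for $x\in X$. Add a single batch of value $m$, and join it at time $n$ to all centres of all these graphs. The states of the centres at time $k$ are unchanged, and all centres receive the same tuple $u_m$ in step $n$.

By correctness, $f(z_i(x),u_m)$ is positive exactly if $\ell_i(x)+m>0$, and its absolute value is at least $\gamma$. By (4), $f(\zeta(x)+\delta_i,u_m)$ has the same sign. So we let $\Phi(z,(\delta,u))$ mean $f(z+\delta,u)>0$, and put $y_{i,m}=(\delta_i,u_m)$.

*Case 2: $T$ is piecewise linear.* Without a margin, we need (4) with error zero.

All nodes of a batch have equal embeddings. So the run on $\Gamma(x)$ can be computed from the centres and one representative per batch, whose contribution to a message is multiplied by $|x_t|$. An empty batch gets a dummy representative. This computation has a fixed number of neuron evaluations. Once we fix the signs of the $x_t$ and the affine piece used in each evaluation, every value is a polynomial in $x$. Hence there is a finite set $\mathcal P$ of tuples $p=(p_1,\dots,p_k)$ of polynomial maps $\mathbb R^k\to\mathbb R^d$ such that each $x$ has some $p\in\mathcal P$ with $z_i(x)=p_i(x)$ for all $i$.

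The set $U$ is a Boolean combination of finitely many half-spaces. Write their bounding hyperplanes as $\nu_j\cdot z=\theta_j$ with $\|\nu_j\|_1=1$. By (3), the segment from $z_1(x)$ to $z_2(x)$ meets one of them. By Lemma 1, each $x\in X_N$ therefore has some $j$ with $|\nu_j\cdot z_1(x)-\theta_j|\le C$.

Consider the finitely many polynomials $\nu_j\cdot p_1-\theta_j$ and the coordinates of $p_i-p_1$, for all $p\in\mathcal P$, $i$ and $j$. Delete from $X_N$ every point at which a non-constant one of them has absolute value at most $C$. By Lemma 2, this deletes $o(N^k)$ points. A constant fraction $X$ of the remaining points share the same $p$ and $j$.

For this $p$ and $j$, the listed polynomials are bounded by $C$ on $X$. They must be constant, since otherwise $X$ would have been deleted. So there are vectors $\delta_i$ with
$$z_i(x)=z_1(x)+\delta_i,\qquad \nu_j\cdot z_1(x)=\nu_j\cdot p_1(0)\qquad(x\in X).$$
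Put $\zeta=z_1$. Let $Z$ be the union of the hyperplanes $\nu_j\cdot z=\nu_j\cdot p_1(0)$ over all $j$ and all $p\in\mathcal P$. It is independent of $N$ and has dimension $d-1$.

Now add to $\Gamma(x)$ a batch of value $m$, joined at time $n$ to $v_i$ alone. Its nodes enter step $n$ in one of two fixed states, according to the sign of $m$. In each layer their message is the embedding of $v_i$, and the message of $v_i$ is $|m|$ times their embedding. The output at $v_i$ is thus $F(z_i(x),m)$ for a fixed semialgebraic function $F$. We let $\Phi(z,(\delta,m))$ mean $F(z+\delta,m)>0$, and put $y_{i,m}=(\delta_i,m)$. Both $Z$ and $\Phi$ are definable in the real field. □

**Theorem 2** (Two gates cost dimension $n$)**.** *Let $\alpha\ne\beta$ be real numbers and let $n\ge3$.*

1. *Suppose a recTGNN decides $L_{\alpha,\beta}$ on all inputs of length $n$, and is either piecewise linear or tame with a margin on these inputs. Then its state dimension is at least $n$.*
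2. *Some piecewise-linear recTGNN of state dimension $n$ decides $L_{\alpha,\beta}$ on all inputs of length $n$. For rational $\alpha,\beta$, it can be chosen to use only ReLU and to have a margin.*

*Proof.* *Lower bound.* Apply Lemma 4. Choose an integer $J$, independent of $N$, with $|\ell_i(x)|<JN$ for all $i$ and all $x\in Q_N$. Consider the $O(N)$ parameters $y_{i,m}$ with $|m|\le JN$. By Lemma 3, the points $\zeta(x)$ show $O(N^{d-1})$ patterns on them.

The largest integer $m$ with $\ell_i(x)+m\le0$ is $-\lceil\ell_i(x)\rceil$, and it lies in this range. So the pattern of $\zeta(x)$ determines $\lceil\ell_i(x)\rceil$ for every $i$. If $x$ and $x'$ give the same pattern, then $|\ell_i(x-x')|<1$ for all $i$. The $\ell_i$ are independent, so only a bounded number of integer vectors $x-x'$ satisfy this. Hence there are $\Omega(|X|)=\Omega(N^k)$ patterns. Letting $N\to\infty$ gives $d-1\ge k$, that is, $d\ge n$.

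*Upper bound.* Use $n-1$ coordinates as a shift register for the most recent values $m_t$. The last coordinate holds an integer whose binary digits are the $n-1$ most recent values of the colour $r$ and an answer bit. Encoding and decoding this integer are functions on finite sets, so ReLU networks compute them.

In each step, the MPNN has access to the last $n$ counts and the last $n$ values of $r$, padded with zeros. For each of the $2^n$ gate sequences, $h_n$ is a fixed linear form in $n$ counts. The network applies $H$ to all these forms and selects the answer bit by a Boolean function. It outputs this bit minus $1/2$, which is correct at time $n$.

For rational gates, all the forms take values in $\frac1q\mathbb Z$ for some integer $q\ge1$. On that set, $H(h)=\mathrm{relu}(qh)-\mathrm{relu}(qh-1)$. □

**The margin cannot be dropped for tame networks.** Consider the tame activations $\mathrm{relu}$, $x/(1+|x|)$ and $\min(x^2,1)$. The last one gives exact products on $[-1,1]$, because $xy=(\frac{x+y}2)^2-(\frac{x-y}2)^2$. Let $r_t$ be the reset bit, and put $p_t=m_t/(1+|m_t|)$ and $q_t=1-|p_t|$. Starting from $P_0=0$ and $R_0=1$, set
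$$P_t=\tfrac12\big((1-r_t)P_{t-1}q_t+R_{t-1}p_t\big),\qquad R_t=\tfrac12R_{t-1}q_t .$$
By induction, $|P_t|\le1$, $0<R_t\le1$ and $P_t/R_t=h_t$ for the gates $(\alpha,\beta)=(1,0)$. So the two-dimensional state $(P_t,1-R_t)$ with output $P_t$ decides $L_{1,0}$, but with no margin.

### 5.2. Infinitely Many Gate Values

Theorem 2 shows that Theorem 1 needs the degree bound. It also needs the gates to take finitely many values. Define the *size* of a piecewise-linear network as the total number of breakpoints of the activations of its neurons.

**Theorem 3** (Two nodes)**.** *There is a diagonal two-layer ReLU GSSM of state dimension 4 such that every piecewise-linear recTGNN agreeing with it on all two-node inputs of length $n$ has size $\Omega(n)$.*

*Proof.* The first layer reads the histories of two colours as binary numbers:
$$(X_v(t),Y_v(t))=2\,(X_v(t-1),Y_v(t-1))+c_t(v).$$
The second layer computes
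$$h_v(t)=X_v(t)\,h_v(t-1)+\sum_{\{u,v\}\in E_t}X_u(t),\qquad h'_v(t)=h'_v(t-1)+\sum_{\{u,v\}\in E_t}Y_u(t).$$
The output is $\frac12-|Y_v(n)-h_v(n)-h'_v(n)|$. Suppose the two nodes $u,v$ are adjacent at time $n-1$ only. Then $v$ is accepted exactly if the point $(X_v(n),Y_v(n))$ lies on the line with slope $X_u(n-1)$ and intercept $Y_u(n-1)$.

Let $\rho=\lfloor(n-1)/2\rfloor$ and $W=2^\rho$. Following Elekes [18], take the integer points of $[0,W)\times[0,2W^2)$, and the lines with integer slope in $[0,W)$ and integer intercept in $[0,W^2)$. Each is encoded by a colour history. There are $3W^3$ objects and $W^4$ incidences, and the incidence graph contains no $K_{2,2}$.

Consider a recTGNN of size $\sigma$ that is correct on these inputs. At time $n-2$, the state of $v$ depends only on the point $p$, and that of $u$ only on the line $\lambda$. Afterwards each neuron is evaluated at most four times. Once the pieces used by the earlier of these evaluations are fixed, the argument of the next one has the form $f(p)-g(\lambda)$. Two comparisons per breakpoint determine its piece. Incidence is therefore decided by a binary tree of such comparisons, of depth at most $q=8\sigma+1$.

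Each outcome of a comparison can be written as "$p$ precedes $\lambda$" in a suitable linear order on the finite set of objects. So the incidence relation is a union of at most $2^q$ relations, each an intersection of $q$ such order relations.

We now use the halving argument of [13]. Let $I(q,j)$ be the largest size of a $K_{2,2}$-free intersection of $q$ order relations on at most $2^j$ objects. Then $I(q,0)=0$ and $I(0,j)\le2^j$. Split the objects into halves along the first order. A related pair that crosses the split has its point in the lower half and its line in the upper half. For such pairs the first condition holds automatically. Hence
$$I(q,j)\le2I(q,j-1)+I(q-1,j).$$
By induction and the binomial theorem,
$$I(q,j)\le2^j\binom{q+j}{q}\le2^j\,8^q\,(8/7)^j.$$
With $j=3\rho+2$, we get $16^\rho=W^4\le2^qI(q,j)\le6\cdot16^q\cdot12^\rho$. Thus $q=\Omega(\rho)$ and $\sigma=\Omega(n)$. □

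### 5.3. Separation

**Corollary 1** (Incomparability)**.** *Consider piecewise-linear networks. Over temporal graphs of degree at most $\Delta$, for any fixed $\Delta\ge2$, finitely gated GSSMs are strictly less expressive than recTGNNs. Over all temporal graphs the two classes are incomparable. Both statements also hold for diagonal, finitely gated GSSMs.*

*Proof.* Theorem 1 gives the inclusion under a degree bound. Over all temporal graphs, a diagonal, finitely gated GSSM decides $L_{1,0}$. By Theorem 2, a recTGNN of state dimension $d$ fails on it at length $\max(3,d+1)$.

The other direction is the usual locality argument. The recTGNN
$$z_v(t)=\min\Big(1,\ c_t(v)_a+\sum_{\{u,v\}\in E_t}z_u(t-1)\Big)$$
decides the formula $\mathtt{rec}X.(a\vee\Diamond\mathtt YX)$ of [1]. On a path that does not change over time, it detects an $a$-node within distance $n-1$. On such a path, the output of a GSSM with $\kappa$ MPNN layers in total depends only on colours within distance $\kappa$. For $n=\kappa+2$, it cannot tell whether the node at distance $\kappa+1$ from an end of the path has colour $a$. □

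## 6. The Limits of the Parallel

**Table 1.** Can every GSSM with the given gates be simulated by a recTGNN? All networks are piecewise linear and use exact arithmetic.

| Gates | Words | Fixed degree $\Delta\ge1$ | All temporal graphs |
|---|---|---|---|
| Time-invariant | yes | yes | yes (Thm. 1) |
| Finitely many values | yes | yes (Thm. 1) | no (Thm. 2) |
| Unrestricted | not settled here | no (Thm. 3) | no |

Table 1 has three consequences for the comparison in [1].

1. **The bound for GSSMs can be raised beyond recTGNNs.** The same ingredients that give $\mathrm{pLTL}_f\times\mathrm K^\#$ give $\mathrm{pLTL}_f\times\mathrm K^\Sigma$. One use of the new operator already defeats all piecewise-linear recTGNNs and all tame ones with a margin.
2. **Matching upper bounds cannot be nested.** No logic both contains all properties of diagonal ReLU GSSMs and is expressible by piecewise-linear recTGNNs.
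3. **For finitely many gate values, the difference comes from the graph.** On a word, each step brings bounded input, so a known scaling keeps the state small. A neighbourhood can bring an arbitrarily large number in one step. A gate can then erase that number, while a change of colour moves the state of a recTGNN only a bounded distance from that of its twin.

## 7. Conclusion

Among piecewise-linear networks in exact arithmetic, recurrent networks simulate finitely gated state space models over words and over temporal graphs of bounded degree. Over arbitrary temporal graphs the architectures are incomparable. A single scalar state with two gate values costs a recTGNN exactly $n$ dimensions at length $n\ge3$, so storing the whole history of counts and gates is optimal.

We have not settled whether piecewise-linear RNNs simulate SSMs with infinitely many gate values over words. Exact logical characterisations of the two architectures in this setting are also left open.
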